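\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}

\title{SGD's Final Iterate under Non-Degenerate Adaptive Noise:\\
Optimal Rates and Near-Tight Dimension Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On non-smooth convex functions, the final iterate of Stochastic Gradient Descent (SGD) can be worse than the running average by a factor of $\log T$. Koren and Segal conjectured that this factor disappears in fixed dimension $d$. Liu and Lu proved that a factor $\log d$ remains, and left dimension-dependent upper bounds open. The conjecture was recently refuted for general bounded noise, already in the plane.

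We prove that the conjecture holds for every \emph{non-degenerate} oracle: one whose output has a bounded fourth moment and a second moment bounded away from zero in each direction. The law of the output may otherwise depend on the past in any way. The final iterate then attains the optimal rate $O(1/\sqrt T)$ for Lipschitz convex functions and $O(1/T)$ for strongly convex functions, with the standard step sizes. The constant is $d\sqrt\kappa$, where $\kappa$ measures how much the oracle can change its variance in a given direction, up to logarithmic factors that do not involve $T$. For the fixed step size we prove a matching lower bound, again up to such factors. As a consequence, adding independent noise to an arbitrary bounded oracle strictly improves the worst-case convergence rate of the final iterate in every fixed dimension $d\ge2$.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) \cite{RM} minimizes a convex function $f$ over a convex set $X\subset\R^d$ by the update
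\begin{equation}\label{eq:sgd}
x_{t+1}=\Pi_X(x_t-\eta_t\hat g_t),\qquad t=1,\dots,T,
\end{equation}
where $\Pi_X$ is the Euclidean projection and an oracle supplies an unbiased estimate $\hat g_t$ of a sub-gradient at $x_t$. The standard step sizes are $1/\sqrt T$ and $1/\sqrt t$ for Lipschitz convex functions, and $1/t$ for strongly convex ones. Suitable averages of the iterates then converge at the optimal rates $1/\sqrt T$ and $1/T$. In practice one usually returns $x_{T+1}$, which can lose a factor of $\log T$ when $f$ is not smooth \cite{SZ,HLPR}.

The examples of Harvey et al.\ \cite{HLPR} have dimension $T$. Koren and Segal \cite{KS} conjectured that the loss is bounded in fixed dimension, and suggested that it might be $\Theta(\log d)$. Liu and Lu \cite{LL} proved a lower bound of $\log d$ for all three schedules. They also gave one-dimensional evidence for the conjecture, including a bound for the stationary distribution of SGD with an oracle that only outputs $\pm1$.

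Beretta, Cesari, Colomboni and Paudice have since settled two extreme cases for the fixed step size. Without noise, the loss is $\Theta(d)$ for large $T$ \cite{BCCPb}. With arbitrary bounded noise the conjecture is false: the loss is $\Theta(\log T/\log\log T)$ in every fixed dimension $d\ge2$ \cite{BCCPc}. These results do not say which feature of the noise is responsible, or whether the failure survives a perturbation of the oracle.

\medskip
\noindent\textbf{Question:} \emph{What must be assumed about a general stochastic oracle for the final iterate of SGD to be optimal in fixed dimension, and how does the loss then depend on $d$?}
\medskip

We show that it is enough for the oracle to excite every direction. Suppose that $\E\|\hat g_t\|^4\le G^4$ and that, for a fixed matrix $\Sigma\succeq\sigma^2I$,
\[
\E[\hat g_t\hat g_t^\top]\succeq\Sigma,\qquad \Cov(\hat g_t)\preceq\kappa\Sigma,
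\]
all conditionally on the past. The last condition only serves to sharpen the bound, since it is automatic with $\Sigma=\sigma^2I$ and $\kappa=G^2/\sigma^2$. The oracle may know $f$, $T$ and the whole history, and may choose a new law at each step. Our main result is that the loss is then $O(d\sqrt\kappa\log^2(2G/\sigma))$, whatever the horizon.

The proof uses a cutting-plane argument. In the usual analysis each halving of the remaining time costs a constant, and this is the source of $\log T$. We attach to each such time scale a log-concave measure on the directions that nearly separate the iterate from a sublevel set of $f$. If the centroid of this measure is not small, it points away from a distant point of the sublevel set. SGD has almost no drift away from such a point, so with probability $\Omega(1/\sqrt\kappa)$ it ends up closer to it, and this cuts off the centroid. If the centroid is small, any scale that costs a noticeable amount produces a cut as well. As in the center-of-gravity method, there is room for only about $d$ cuts, up to a logarithm.

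The contributions of this paper are the following.
\begin{itemize}
\item For every non-degenerate oracle, the final iterate has sub-optimality $\tilde O(d\sqrt\kappa/\sqrt T)$ with step sizes $1/\sqrt T$ or $1/\sqrt t$, and $\tilde O(d\sqrt\kappa/T)$ with step size $1/t$ on strongly convex functions (Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}). Tildes hide powers of $\log(2G/\sigma)$ and never a function of $T$.
\item After an independent vector of norm $G$ is added to each stochastic gradient, the optimal rates hold in fixed dimension for \emph{every} oracle with a bounded fourth moment (Corollary~\ref{cor:perturb}).
\item For step size $1/\sqrt T$, $d\ge6$ and any $\kappa\ge1$, there is a lower bound $\tilde\Omega(d\sqrt\kappa/\sqrt T)$ (Theorem~\ref{thm:lower}). In particular, the loss can be linear in $d$ even when the noise covariance is a constant multiple of the identity.
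\end{itemize}

\subsection{Related works}

Table~\ref{tab} lists the bounds closest to ours. Step sizes that use the horizon can remove the logarithm in every dimension \cite{JNN,ZG,LZ}, while predetermined anytime schedules cannot do so uniformly in $d$ \cite{KoS,dF}. On the line, the fixed step size is optimal for additive i.i.d.\ noise \cite{BCCPa} and for all bounded noise \cite{BCCPc}.

The closest positive result in higher dimension is due to Cesari and Colomboni \cite{CC}. They prove a loss of $O(d^2/\log(ed))$ for the fixed step size when $\hat g_t$ is a sub-gradient of an i.i.d.\ convex Lipschitz sample loss. Their proof relies on independence and on the convexity of each sample loss, and a general oracle has neither property. They do not need non-degeneracy, so neither setting contains the other.

Several of our tools come from earlier work. Lemma~\ref{lem:env} is the moving-comparator argument of \cite{ZG,LZ}, written with a Moreau envelope as in \cite{DD}. The idea that earlier low points constrain all later motion underlies the noiseless bound of \cite{BCCPb}, where it produces pairwise obtuse vectors. Noise destroys those exact inequalities, and we use instead the volume argument of the center-of-gravity method \cite{Lev,New}. Our lower bound follows the plan of \cite{BCCPc}: gain a constant in each of many stages, and use the coordinates one after another. The additional task is to do this while every direction stays noisy. That variance control can localize a uniformly elliptic martingale was shown in \cite{GPZ}. Lemma~\ref{lem:steer} is a quantitative one-sided version.

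\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Work & Loss factor & Oracle & Step size & Assumptions\\\hline
\cite{SZ} & $O(\log T)$ & general & $1/\sqrt t,\ 1/t$ & \\\hline
\cite{HLPR} & $\Omega(\log T)$ & noiseless & $1/\sqrt t,\ 1/t$ & $d=T$\\\hline
\cite{LL} & $\Omega(\log d)$ & noiseless & all three & $d\le T$\\\hline
\cite{BCCPb} & $\Theta(d)$ & noiseless & $1/\sqrt T$ & $T$ large\\\hline
\cite{BCCPc} & $\Theta(\log T/\log\log T)$ & general, bounded & $1/\sqrt T$ & fixed $d\ge2$\\\hline
\cite{CC} & $O(d^2/\log(ed))$ & i.i.d.\ convex losses & $1/\sqrt T$ & \\\hline
Theorem~\ref{thm:main} & $\tilde O(d\sqrt\kappa)$ & non-degenerate & all three & \\\hline
Theorem~\ref{thm:lower} & $\tilde\Omega(d\sqrt\kappa)$ & non-degenerate & $1/\sqrt T$ & $d\ge6$, $T$ large\\\hline
\end{tabular}
\caption{Expected sub-optimality of the final iterate on a bounded domain, divided by the optimal rate. The step size $1/t$ refers to strongly convex functions.}\label{tab}
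\end{table}

\subsection{Organization}

Section~\ref{sec:prelim} defines the oracle model. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

The set $X\subset\R^d$ is closed and convex, and $x_1\in X$ is deterministic. The function $f:X\to\R$ is convex and $G$-Lipschitz in the Euclidean norm, with a minimizer $x^*$ and minimum $f^*$. A vector $g$ is a sub-gradient at $x$ if $f(y)\ge f(x)+\ip g{y-x}$ for all $y\in X$. We call $f$ $\alpha$-strongly convex if $f-\frac\alpha2\|\cdot\|^2$ is convex. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\begin{definition}[Oracle]
Let $(\F_t)$ be a filtration and write $\E_t=\E[\,\cdot\mid\F_t]$. An oracle returns in \eqref{eq:sgd} an $\F_{t+1}$-measurable vector $\hat g_t$ such that $g_t=\E_t\hat g_t$ is a sub-gradient at $x_t$ and $\E_t\|\hat g_t\|^4\le G^4$.
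\end{definition}

\begin{definition}[Non-degenerate Oracle]
Let $\sigma>0$ and $\kappa\ge1$. An oracle is $(\sigma,\kappa)$-non-degenerate if there is a deterministic matrix $\Sigma\succeq\sigma^2I$ such that, almost surely for all $t$,
\[
\E_t[\hat g_t\hat g_t^\top]\succeq\Sigma\qquad\text{and}\qquad\Cov(\hat g_t\mid\F_t)\preceq\kappa\Sigma .
\]
\end{definition}

Any oracle with $\E_t[\hat g_t\hat g_t^\top]\succeq\sigma^2I$ is $(\sigma,G^2/\sigma^2)$-non-degenerate. The $\pm1$ oracle of \cite{KS,LL} is $(1,1)$-non-degenerate. Its $d$-dimensional version picks a uniformly random coordinate vector and returns it with a sign. This oracle is $(d^{-1/2},1)$-non-degenerate however the sign is chosen.

We use the log-concave form of Gr\"unbaum's inequality.

\begin{theorem}[\cite{Gru,LV}]\label{thm:grunbaum}
If $\mu$ is a probability measure on $\R^d$ with a log-concave density, then every closed half-space that contains the mean of $\mu$ has measure at least $1/e$.
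\end{theorem}

\section{Main upper bounds}\label{sec:upper}

Write $\Lambda=d\sqrt\kappa\,\log^2(2G/\sigma)$. The main result only requires the last step sizes to be comparable, so it covers the three schedules at once.

\begin{theorem}[Main Result]\label{thm:main}
Run SGD with a $(\sigma,\kappa)$-non-degenerate oracle. Let $1\le n\le T$, and suppose that $\eta/2\le\eta_t\le\eta$ for $T-n<t\le T$. Then
\[
\E f(x_{T+1})-f^*\le C\left(\frac{\E\|x_{T-n+1}-x^*\|^2}{\eta n}+\eta G^2\Lambda\right).
\]
\end{theorem}

\begin{corollary}\label{cor:rates}
With a $(\sigma,\kappa)$-non-degenerate oracle, $\E f(x_{T+1})-f^*$ is at most
\begin{enumerate}
\item $C\Lambda GD/\sqrt T$, if $\|x_1-x^*\|\le D$ and $\eta_t=D/(G\sqrt T)$;
\item $C\Lambda GD/\sqrt T$, if $X$ has diameter at most $D$ and $\eta_t=D/(G\sqrt t)$;
\item $C\Lambda G^2/(\alpha T)$, if $f$ is $\alpha$-strongly convex and $\eta_t=1/(\alpha t)$.
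\end{enumerate}
\end{corollary}

\begin{proof}
Take $n=T$ in the first case and $n=\lceil T/2\rceil$ in the others, with $\eta=\eta_{T-n+1}$. In the third case use the bound $\E\|x_t-x^*\|^2\le4G^2/(\alpha^2t)$, which holds for this schedule whenever $\E\|\hat g_t\|^2\le G^2$ for all $t$ \cite[Lemma 1]{RSS}.
\end{proof}

\begin{corollary}\label{cor:perturb}
Take any oracle, and add to each output an independent uniformly random vector from $\{\pm G/\sqrt d\}^d$. Then the three bounds of Corollary~\ref{cor:rates} hold with $\Lambda$ replaced by $d^{3/2}\log^2(2d)$.
\end{corollary}

\begin{proof}
The new oracle has fourth moment at most $(2G)^4$. It is non-degenerate with $\Sigma=(G^2/d)I$ and $\kappa=d+1$. Apply Theorem~\ref{thm:main} as above.
\end{proof}

Without the added noise, no fixed step size achieves the worst-case rate $O(1/\sqrt T)$ when $d\ge2$ \cite{BCCPc}.

The rest of this section proves Theorem~\ref{thm:main}. We divide $x$ by $\eta G$, $f-f^*$ by $\eta G^2$ and $\hat g_t$ by $G$. After this,
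\[
G=1,\qquad \tfrac12\le\eta_t\le1,\qquad f\ge f^*=0 .
\]
Since $\E\|x_t-x^*\|^2$ grows by at most $1$ per step, we may shorten the window by less than half and assume $n=2^J$. We renumber its iterates as $x_0,\dots,x_n$. The trace of $\Sigma$ is at most $1$, so $\Sigma\preceq I$ and $d\le\sigma^{-2}$. Replacing $\Sigma$ by $\sigma^2I$ if necessary, we may also assume $\kappa\le\sigma^{-2}$.

\subsection{Costly scales}

For $\tau>0$ define the Moreau envelope
\[
f_\tau(x)=\min_{y\in X}\big\{f(y)+\|x-y\|^2/\tau\big\}.
\]

\begin{lemma}\label{lem:env}
For every $\tau>0$ we have $\E_tf_\tau(x_{t+1})\le f_{\tau+1}(x_t)+1/\tau$.
\end{lemma}

\begin{proof}
Let $y$ be the minimizer in $f_{\tau+1}(x_t)$, so that $f(y)\le f(x_t)$. Use $(\tau y+x_t)/(\tau+1)$ as a candidate in $f_\tau(x_{t+1})$. By convexity and since $\Pi_X$ is non-expansive,
\[
\E_tf_\tau(x_{t+1})\le f(y)+\frac{f(x_t)-f(y)}{\tau+1}+\frac{\tau\|x_t-y\|^2}{(\tau+1)^2}-\frac{2\eta_t\ip{g_t}{x_t-y}}{\tau+1}+\frac1\tau .
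\]
Finally, $2\eta_t\ip{g_t}{x_t-y}\ge f(x_t)-f(y)$.
\end{proof}

For $0\le k\le J$, \emph{scale $k$} begins when $\tau_k=2^{J-k}$ steps remain. Put
\[
t_k=n-\tau_k,\qquad r_k=\sqrt{\tau_k},\qquad U_k=f_{\tau_k}(x_{t_k}),
\]
and let $y_k$ be the minimizer in $U_k$. The \emph{cost} of a scale $k<J$ is $\Delta_k=(\E_{t_k}U_{k+1}-U_k)_+$. Lemma~\ref{lem:env} gives $\Delta_k\le1$. As $f$ is $1$-Lipschitz, $f(x_{n-1})\le U_J+1/4$ and $\E f(x_n)\le\E f(x_{n-1})+1$. Hence
\begin{equation}\label{eq:total}
\E f(x_n)\le\E U_0+\Gamma+2,\qquad\text{where }\ \Gamma=\E\sum_{k<J}\Delta_k\ \text{ and }\ U_0\le\frac{\|x_0-x^*\|^2}{n}.
\end{equation}
The trivial bound $\Gamma\le J$ gives the usual factor $\log T$. We will show that few scales have a noticeable cost.

Fix a level $L\ge C_0\sigma^{-2}$, where $C_0$ is a large absolute constant. Thus $d$, $\kappa$ and $\sigma^{-2}$ are at most $L/C_0$, which we use without further comment. Set
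\[
K=\{x\in X:f(x)\le L^6\},\qquad N=L^7,\qquad m=\lceil28\log_2N\rceil .
\]
The exponents only separate orders of magnitude and are not optimized.

\begin{definition}
A scale $k<J$ is \emph{$L$-costly} if $U_k\le L$ and $\Delta_k\ge1/L$.
\end{definition}

In Lemmas~\ref{lem:move}, \ref{lem:cert}, \ref{lem:approach} and \ref{lem:progress} we fix $k\le J-m$, condition on $\F_{t_k}$ and assume $U_k\le L$. We write $\tau,r,y$ for $\tau_k,r_k,y_k$, and $t$ ranges over $[t_k,n]$. Note that $\tau\ge N^{28}$, $f(y)\le L$ and $\|x_{t_k}-y\|^2\le L\tau$.

\begin{lemma}\label{lem:move}
Let $D_t=\|x_t-y\|^2$. For all $\lambda>0$,
\[
\Pr\Big[\max_t\Big(D_t+\sum_{t_k\le j<t}f(x_j)\Big)>\lambda\tau\Big]\le\frac{4L}\lambda .
\]
Moreover, $\E\max_t\|x_t-y\|\le4\sqrt L\,r$ and $(\E D_t^2)^{1/2}\le6L\tau$.
\end{lemma}

\begin{proof}
The sub-gradient inequality gives
\[
0\le D_{t+1}\le D_t-f(x_t)+2L-2\eta_t\ip{\hat g_t-g_t}{x_t-y}+\|\hat g_t\|^2 .
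\]
So $D_t+\sum_{t_k\le j<t}f(x_j)+3L(n-t)$ is a non-negative supermartingale that starts at most at $4L\tau$. The maximal inequality gives the first bound, and integrating it gives the second. For the third, drop $-f(x_t)$ and note that
\[
\E_t\big(D_t+2L-2\eta_t\ip{\hat g_t-g_t}{x_t-y}\big)^2\le(D_t+2L)^2+4D_t\le(D_t+2L+2)^2 .
\]
By Minkowski's inequality, $(\E D_t^2)^{1/2}$ grows by at most $2L+3\le5L$ per step.
\end{proof}

At a costly scale there is a direction in which $K$ has noticeable width near $y$, and in which $K$ also ends near $y$.

\begin{lemma}\label{lem:cert}
If $k$ is $L$-costly, there are $p\in\R^d$ and $z\in K$ with
\[
\|p\|\le N/r,\qquad\|z-y\|\le Nr,\qquad\ip p{z-y}\ge1/N,\qquad\sup_{x\in K}\ip p{x-y}\le N .
\]
\end{lemma}

\begin{proof}
Let $x'=x_{t_{k+1}}$ and $\tau'=\tau/L^{16}\ge1$. By Lemma~\ref{lem:env} and $f_{\tau/2}\le2f_\tau$,
\[
\E f_{\tau'}(x')\le f_{\tau'+\tau/2}(x_{t_k})+1+16\log L\le3L .
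\]
Let $E$ be the event that $f_{\tau'}(x')\le L^6$ and $\|x'-y\|\le L^3r$. Markov's inequality and Lemma~\ref{lem:move} give $\Pr[E^c]\le7L^{-5}$. Since $U_{k+1}\le f(y)+2\|x'-y\|^2/\tau$, we have $(\E U_{k+1}^2)^{1/2}\le13L$. By Cauchy--Schwarz, $\E[U_{k+1}\mathbf 1_{E^c}]\le1/(2L)$. As $\Delta_k\ge1/L$, some outcome in $E$ has $U_{k+1}-U_k\ge1/(2L)$. Fix such an outcome.

Let $y'$ and $z$ be the minimizers in $f_{\tau/2}(x')$ and $f_{\tau'}(x')$, and put $p=4(x'-y')/\tau$. By optimality, $p$ is a sub-gradient at $y'$. Both envelopes are at most $L^6$, so
\[
z\in K,\qquad\|z-x'\|\le L^{-5}r,\qquad\|x'-y'\|\le L^3r,\qquad\|p\|\le4L^3/r .
\]
This gives the first two inequalities. Next, $U_{k+1}\le f(y')+\ip p{x'-y'}$ and $U_k\ge f(y)\ge f(y')+\ip p{y-y'}$. Therefore $\ip p{x'-y}\ge1/(2L)$, and $\ip p{z-y}\ge1/(2L)-4L^{-2}\ge1/N$. Finally, for $x\in K$,
\[
\ip p{x-y}\le f(x)-f(y')+\ip p{y'-y}\le L^6+8L^6\le N.\qedhere
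\]
\end{proof}

\subsection{A center-of-gravity potential}

Let $Q\subset\R^d$ be a compact convex set containing $0$, with support function $h_Q(v)=\max_{q\in Q}\ip vq$. For a standard Gaussian vector $Z$, define
\[
\Psi(Q)=-\log\E e^{-h_Q(Z)} .
\]
This is a smoothed version of minus the logarithm of the Gaussian measure of the polar of $Q$. Let $\mu_Q$ be the log-concave probability measure with density proportional to $e^{-\|v\|^2/2-h_Q(v)}$, and let $b_Q$ be its mean.

\begin{lemma}\label{lem:geom}
The following statements hold, with $b=b_Q$.
\begin{enumerate}
\item[(a)] If $Q$ lies in the ball of radius $A\ge1$ around $0$, then $0\le\Psi(Q)\le d\log(6A)$.
\item[(b)] $-b\in Q$.
\item[(c)] If $Q'$ is another such set and $h_{Q'}\le h_Q+\epsilon\|\cdot\|$, then $\Psi(Q')\le\Psi(Q)+\epsilon\sqrt d$.
\item[(d)] We have $\Psi(\conv(Q\cup\{w\}))\ge\Psi(Q)+1/10$ if either
\begin{enumerate}
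\item[(i)] $\ip bw\ge11d$, or
\item[(ii)] some unit vector $u$ has $h_Q(u)\le1$ and $|\ip uw|\ge40\sqrt d\,(11d+|\ip bw|)$.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use $0\le h_Q(Z)\le A\sum_i|Z_i|$ and $\E e^{-A|Z_1|}\ge e^{-1}\Pr[|Z_1|\le1/A]\ge1/(6A)$.

Write $h=h_Q$ and let $v\sim\mu_Q$. Almost everywhere, $\nabla h(v)\in Q$ and $\ip v{\nabla h(v)}=h(v)$. For Lipschitz $\phi$, integration by parts gives
\begin{equation}\label{eq:ibp}
\E\nabla\phi(v)=\E\big[\phi(v)\,(v+\nabla h(v))\big].
\end{equation}
Taking $\phi=1$ gives $b=-\E\nabla h(v)$, which proves (b). Taking the coordinate functions gives $\E\|v\|^2+\E h(v)=d$. Hence $\E\|v\|\le\sqrt d$ and $\Pr[h(v)>10d]\le1/10$. Also,
\begin{equation}\label{eq:ratio}
\Psi(Q')-\Psi(Q)=-\log\E e^{-(h_{Q'}(v)-h(v))},
\end{equation}
so (c) follows from Jensen's inequality.

For (d), we claim that $\Pr[\ip vw\ge11d]\ge1/e-1/10$. In case (i) this follows from Theorem~\ref{thm:grunbaum}. In case (ii), the variable $\ip u{\nabla h(v)}$ is at most $1$ and has mean $-\ip ub\ge-\sqrt d$. Its absolute value therefore has mean at most $2+\sqrt d$, and
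\[
\E|\ip u{v+\nabla h(v)}|\le4\sqrt d .
\]
For an interval $I=[a,a+|I|]$, apply \eqref{eq:ibp} to $\phi(v)=\min\{(\ip vw-a)_+,|I|\}$ and take the inner product with $u$. This gives
\[
|\ip uw|\,\Pr[\ip vw\in I]\le4\sqrt d\,|I| .
\]
So $\ip vw$ lies between $\ip bw$ and $11d$ with probability at most $1/10$. The claim again follows from Theorem~\ref{thm:grunbaum}.

Thus $\ip vw\ge h(v)+1$ with probability at least $1/e-1/5>1/6$. By \eqref{eq:ratio}, adding $w$ to $Q$ increases $\Psi$ by at least $(1-1/e)/6>1/10$.
\end{proof}

\subsection{Moving toward a distant point}

Non-degeneracy enters through the following fact. A process with non-negative drift and comparable variances ends well above its starting point with a probability that does not depend on the horizon.

\begin{lemma}\label{lem:walk}
Let $0<a\le1\le s$. Let $S_j=\zeta_1+\dots+\zeta_j$ be an adapted process such that, conditionally on the past,
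\[
\E\zeta_j\ge0,\qquad\E\zeta_j^2\ge a^2,\qquad\operatorname{Var}\zeta_j\le s^2a^2,\qquad\E\zeta_j^4\le16 .
\]
For every integer $\ell\ge Ca^{-6}$,
\[
\Pr\Big[S_j\ge\frac{a\sqrt\ell}{20}\ \text{ for all }\ \ell\le j\le\ell+\frac{\ell}{800s^2}\Big]\ge\frac1{40s}.
\]
\end{lemma}

\begin{proof}
Let $\psi(V,x)=\E(x+\sqrt VZ)_+$ for a standard normal $Z$. Then
\[
\psi_x\ge0,\qquad\psi_V=\tfrac12\psi_{xx}\ge0,\qquad|\psi_{xxx}|\le V^{-1},\qquad|\psi_{VV}|\le V^{-3/2}.
\]
Also $\psi(V,x)\le x_++\sqrt{V/(2\pi)}$, with equality at $x=0$. Put $\rho=a\sqrt\ell$ and $V_j=a^2(1.01\ell-j)$. For $j<\ell$, Taylor's formula shows that the conditional mean of $\psi(V_{j+1},S_{j+1})$ is at least
\[
\psi(V_{j+1},S_j)+\tfrac{a^2}2\psi_{xx}(V_{j+1},S_j)-\frac C{V_{j+1}}\ \ge\ \psi(V_j,S_j)-\frac C{a^2\ell}.
\]
Let $\nu$ be the first $j$ with $S_j\ge3s\rho$, or $\ell$ if that is smaller. Optional stopping gives $\E\psi(V_\nu,S_\nu)\ge0.4\rho-Ca^{-2}$.

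If $S_\nu<\rho/10$, then $\nu=\ell$ and $\psi(V_\nu,S_\nu)\le0.14\rho$. In all cases $\psi(V_\nu,S_\nu)\le4s\rho+\max_{j\le\ell}|\zeta_j|$, and this maximum has mean at most $2\ell^{1/4}$. Hence
\[
4s\rho\,\Pr[S_\nu\ge\rho/10]\ge0.26\rho-Ca^{-2}-2\ell^{1/4}\ge0.2\rho,
\]
by the assumption on $\ell$. So $S_\nu\ge\rho/10$ with probability at least $1/(20s)$.

Condition on the history up to $\nu$, on this event. After time $\nu$, the process $S_j-S_\nu$ is at least its martingale part, to which we apply Kolmogorov's maximal inequality. If $\nu<\ell$, a drop of more than $2.9s\rho$ within $2\ell$ steps has probability less than $1/2$. If $\nu=\ell$, a drop of more than $\rho/20$ within $\ell/(800s^2)$ steps has probability at most $1/2$. In either case, without such a drop the process stays at least $\rho/20$.
\end{proof}

We apply this to the distance from a far point of $K$. Working with a distance lets us ignore the projections, which can only decrease it.

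\begin{lemma}\label{lem:approach}
Let $y^*\in K$ be $\F_{t_k}$-measurable with $R=\|y-y^*\|\ge N^3r$, and let $u=(y-y^*)/R$. With probability at least $1/(300\sqrt\kappa)$, we have $\max_t\|x_t-y\|\le L^3r$, and there is an iterate $z\in K$ among $x_{t_k},\dots,x_n$ with
\[
\ip u{z-x_t}\ge r/L\qquad\text{for all }t\ge n-\tau/L .
\]
\end{lemma}

\begin{proof}
Let $t^*$ be the first time $t\ge t_k$ with $x_t\in K$, or $t_{k+1}$ if that is smaller. Put $z=x_{t^*}$. Let $E$ be the event that
\[
\max_tD_t\le L^6\tau,\qquad\sum_{t_k\le t<n}f(x_t)\le L^6\tau/2,\qquad\sum_{t_k\le t<n}\|\hat g_t\|^2\le L^6\tau .
\]
By Lemma~\ref{lem:move} and Markov's inequality, $\Pr[E^c]\le9L^{-5}$. On $E$ we have $z\in K$, because $t_{k+1}-t_k=\tau/2$.

Let $a=\frac15\sqrt{u^\top\Sigma u}\in[\sigma/5,1/5]$ and $u_t=(x_t-y^*)/R$. If $t^*\le t<n$ and $\|x_t-y\|\le L^3r$, define
\[
\zeta_t=\eta_t\ip{\hat g_t}{u_t}+L^6/R .
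\]
For all other $t\ge t^*$, including $t\ge n$, set $\zeta_t=a$. In the first case $\E_t\zeta_t\ge0$, because $\ip{g_t}{x_t-y^*}\ge-f(y^*)\ge-L^6$. Both $\|u_t-u\|$ and $L^6/R$ are then at most $N^{-2}\le a$. In particular $\sqrt{u_t^\top\Sigma u_t}\in[4a,6a]$. Non-degeneracy now gives
\[
\E_t\zeta_t^2\ge(2a-a)^2=a^2,\qquad\operatorname{Var}(\zeta_t\mid\F_t)\le36\kappa a^2,\qquad\E_t\zeta_t^4\le16 .
\]
These bounds are trivial in the second case.

Apply Lemma~\ref{lem:walk} conditionally on $\F_{t^*}$, with $s=6\sqrt\kappa$ and $\ell=n-t^*-\lfloor\tau/L\rfloor\ge\tau/4$. Note that $\ell\ge Ca^{-6}$ and $\ell/(800s^2)\ge\tau/L$. With probability at least $1/(240\sqrt\kappa)$,
\begin{equation}\label{eq:sum}
\sum_{t^*\le j<t}\zeta_j\ge\frac{\sigma r}{200}\qquad\text{for all }n-\tau/L\le t\le n .
\end{equation}
On $E$, sum the inequalities $\|x_{j+1}-y^*\|^2\le\|x_j-y^*\|^2-2R\eta_j\ip{\hat g_j}{u_j}+\|\hat g_j\|^2$ over $t^*\le j<t$. Using $\|x-y^*\|^2=R^2+2R\ip u{x-y}+\|x-y\|^2$, we get
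\[
\ip u{z-x_t}\ge\sum_{t^*\le j<t}\zeta_j-\frac{2L^6\tau}R .
\]
When \eqref{eq:sum} also holds, the right side is at least $\sigma r/200-r/N^2\ge r/L$. Both events hold with probability at least $1/(240\sqrt\kappa)-9L^{-5}\ge1/(300\sqrt\kappa)$.
\end{proof}

\subsection{Counting the costly scales}

For each scale $j$ with $U_j\le L$ we have $y_j\in K$. We magnify $K$ around this point and set
\[
Q_j=\{q\in\R^d:\ \|q\|\le N^7,\ \ y_j+N^7r_jq\in K\},\qquad\Psi_j=\Psi(Q_j).
\]
Define the \emph{progress} $P_k$ as the minimum of $1/10$ and of all the differences $\Psi_j-\Psi_k$ with $j\ge k+m$ and $U_j\le L$.

\begin{lemma}\label{lem:progress}
If $k$ is $L$-costly, then $\E_{t_k}P_k\ge1/(4000\sqrt\kappa)$.
\end{lemma}

\begin{proof}
Let $j\ge k+m$ have $U_j\le L$. Then $r_j\le N^{-14}r$, $t_j\ge n-\tau/L$ and $\|y_j-x_{t_j}\|\le N^{-13}r$. Put
\[
\epsilon=\frac{r+\max_t\|x_t-y\|}{N^7r},\qquad\text{so that}\qquad\frac{\|y_j-y\|}{N^7r}\le\epsilon,\qquad\E\epsilon\le\frac{5\sqrt L}{N^7}.
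\]
For $q\in Q_k$, the point $q+(y-y_j)/(N^7r)$ lies in $(K-y_j)/(N^7r)$. This convex set contains $0$, so it is contained in $(K-y_j)/(N^7r_j)$. Moving the point toward $0$ by at most $\epsilon$ brings it into $Q_j$. So every point of $Q_k$ is within $2\epsilon$ of $Q_j$, and Lemma~\ref{lem:geom}(c) gives
\begin{equation}\label{eq:mono}
\Psi_j\ge\Psi(\conv(Q_k\cup\{w\}))-2\epsilon\sqrt d\qquad\text{for every }w\in Q_j .
\end{equation}

We will find an event $E$ of probability at least $1/(300\sqrt\kappa)$ on which, for every such $j$, some $w\in Q_j$ satisfies the hypothesis of Lemma~\ref{lem:geom}(d) for $Q_k$. Using $w=0$ outside $E$, we then get $P_k\ge\frac1{10}\mathbf 1_E-2\epsilon\sqrt d$ from \eqref{eq:mono}, and the lemma follows.

In both cases below, $\max_t\|x_t-y\|\le L^3r$ on $E$. For any $z\in K$ with $\|z-y\|\le Nr$, the vector
\[
w(z)=\frac{N^6}{2r}\,(z-y_j)
\]
then lies in $Q_j$. Indeed, its norm is at most $N^7$, and $y_j+N^7r_jw(z)$ lies on the segment from $y_j$ to $z$. Let $b=b_{Q_k}$.

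\emph{Case 1: $\|b\|\ge N^{-4}$.} By Lemma~\ref{lem:geom}(b), the point $y^*=y-N^7rb$ lies in $K$. It is at distance at least $N^3r$ from $y$. Take $E$ and $z$ from Lemma~\ref{lem:approach}, where $u=b/\|b\|$. On $E$,
\[
\ip u{z-y_j}\ge r/L-N^{-13}r\ge2r/N .
\]
So $\ip b{w(z)}\ge N\ge11d$, which is condition (i).

\emph{Case 2: $\|b\|<N^{-4}$.} Let $E$ be the event $\max_t\|x_t-y\|\le L^3r$, which has probability at least $1/2$. Take $p$ and $z$ from Lemma~\ref{lem:cert} and put $u=p/\|p\|$. That lemma gives $\|p\|\ge1/(N^2r)$, and
\[
h_{Q_k}(u)\le\frac{N}{\|p\|N^7r}\le1,\qquad\ip u{z-y}\ge\frac r{N^2}.
\]
Hence one of the vectors $w\in\{w(z),w(y)\}$ has $|\ip uw|\ge N^4/4$. It also has $|\ip bw|\le N^3$, so condition (ii) holds.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\theta\in\{0,\dots,J,\infty\}$ be a stopping time for $(\F_{t_k})_k$. The expected number of $L$-costly scales $k\ge\theta$ is at most $Cd\sqrt\kappa\,\log^2L\cdot\Pr[\theta<\infty]$.
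\end{lemma}

\begin{proof}
Fix a residue class modulo $m$, and let $k_1<k_2<\cdots$ be its $L$-costly scales in $[\theta,J-m]$. We have $P_{k_i}\le\Psi_{k_{i+1}}-\Psi_{k_i}$, and the last progress is at most $1/10$. By Lemma~\ref{lem:geom}(a),
\[
\sum_iP_{k_i}\le\big(d\log(6N^7)+1\big)\mathbf 1_{\theta<\infty}.
\]
Whether $k$ belongs to this list is $\F_{t_k}$-measurable. By Lemma~\ref{lem:progress}, the expected length of the list is at most $Cd\sqrt\kappa\log L\cdot\Pr[\theta<\infty]$. There are $m=O(\log L)$ classes, and at most $m$ scales beyond $J-m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Recall that $\Gamma\le J$ is finite. Let $L_0=C_0\sigma^{-2}+\E U_0+\Gamma$ and $L_i=2^iL_0$. Let $\theta_i$ be the first $k$ with $U_k>L_i$. The process $U_k-\sum_{j<k}\Delta_j$ is a supermartingale and $U_k\ge0$, so
\[
\Pr[\theta_i<\infty]\le(\E U_0+\Gamma)/L_i\le2^{-i}.
\]
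Assign each scale $k$ with $\Delta_k>0$ to the least $i$ for which it is $L_i$-costly. If $i\ge1$, then either $\Delta_k<1/L_{i-1}\le2^{1-i}$, or $k\ge\theta_{i-1}$. Apply Lemma~\ref{lem:count} at level $L_i$, with $\theta=0$ for $i=0$ and for scales of the first kind, and with $\theta=\theta_{i-1}$ for those of the second kind. Since $\Delta_k\le1$,
\[
\Gamma\le Cd\sqrt\kappa\sum_{i\ge0}2^{-i}\log^2L_i\le Cd\sqrt\kappa\log^2L_0 .
\]
Suppose that $\Gamma>\E U_0$. Then $L_0\le C_0\sigma^{-2}+2\Gamma\le C\sigma^{-3}\sqrt{L_0}$, so $L_0\le C\sigma^{-6}$ and $\Gamma\le C\Lambda$. Thus $\Gamma\le\E U_0+C\Lambda$ in all cases. Substitute this into \eqref{eq:total} and undo the normalization.
\end{proof}

\section{A nearly matching lower bound}\label{sec:lower}

Both factors $d$ and $\sqrt\kappa$ are needed. This remains true for bounded oracles, and when the lower bound in the definition of non-degeneracy is imposed on the covariance itself.

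\begin{theorem}\label{thm:lower}
Let $d\ge6$, $\kappa\ge1$ and $\log T\ge Cd(\sqrt\kappa+\log d)$. There are a closed convex set $X\subset\R^d$ of diameter at most $1$, a $1$-Lipschitz convex function $f$, an initial point, and an oracle with $\|\hat g_t\|\le1$ and
\[
\Sigma\preceq\Cov(\hat g_t\mid\F_t)\preceq\kappa\Sigma\qquad\text{for a fixed matrix }\ \Sigma\succeq\frac{I}{16\max\{d,\kappa\}},
\]
such that SGD with $\eta_t=1/\sqrt T$ satisfies
\[
\E f(x_{T+1})-f^*\ge\frac{cd}{\sqrt T}\left(1+\frac{\sqrt\kappa}{\log(d\kappa)}\right).
\]
If $\kappa=1$, the covariance is a constant multiple of the identity.
\end{theorem}

\subsection{Steering a random walk}

We first show that an oracle which chooses between noise of size $1$ and noise of size $s$ can keep a walk near the origin for about $s$ scales.

\begin{lemma}\label{lem:steer}
Let $s\ge1$, and let a counter $\tau$ decrease by $1$ at each step, from $\tau_0$ to $\tau_1\ge1$. Suppose that a process $w_t\ge0$ starts at most at $\sqrt{\tau_0}$ and satisfies
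\[
w_{t+1}\le\big(w_t+\min\{1,1/w_t\}+a_t\varepsilon_t\big)_+,\qquad
a_t=\begin{cases}1&\text{if }w_t\le3\sqrt\tau,\\ s&\text{otherwise,}\end{cases}
\]
where $\varepsilon_t$ is a uniform sign independent of the past. Then the final value is at most $4s\sqrt{\tau_1}$ with probability at least $(\tau_1/\tau_0)^{C_1/s}-Cs^3/\sqrt{\tau_1}$, for an absolute constant $C_1$.
\end{lemma}

\begin{proof}
Fix a smooth non-decreasing function $\xi$ with $\xi(x)=0$ for $x\le1$ and $\xi(x)=x-2$ for $x\ge3$. Put
\[
\chi(x)=\Big(1-\frac{\xi(x)}{2s}\Big)_+^4,\qquad\beta=\frac{C_1}s,\qquad V(\tau,w)=\Big(\frac{\tau_1}\tau\Big)^\beta\chi\Big(\frac w{\sqrt\tau}\Big).
\]
The function $\chi$ is non-increasing, equals $1$ on $(-\infty,1]$ and vanishes on $[4s,\infty)$. Its first three derivatives are continuous and $O(1/s)$.

To bound $V(\tau-1,w_{t+1})$ from below, we may therefore replace $w_{t+1}$ by $w_t+\min\{1,1/w_t\}+a_t\varepsilon_t$. With $x=w_t/\sqrt\tau$, Taylor's formula gives
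\[
\E_tV(\tau-1,w_{t+1})-V(\tau,w_t)\ge\frac{(\tau_1/\tau)^\beta}\tau\Big[\beta\chi(x)+\Big(\frac x2+\frac1x\Big)\chi'(x)+\frac{a_t^2}2\chi''(x)\Big]-\frac{Cs^3}{\tau^{3/2}},
\]
where the terms with $\chi'$ and $\chi''$ are absent for $x\le1$.

We claim that the bracket is non-negative. For $x\le3$ we have $a_t=1$ and $\chi\ge1/16$, so this holds if $C_1$ is large. For $x>3$, let $q=1-(x-2)/(2s)$. If $q\le0$ the bracket is zero. Otherwise $x+2/x\le2s(1-q)+3$, and the bracket is at least
\[
q^2\Big(\beta q^2-2q(1-q)-\frac{3q}s+\frac32\Big)\ge q^2\Big(\beta q^2-\frac{3q}s+1\Big)\ge0,
\]
provided that $C_1\ge9/4$.

Summing over the steps shows that the final value of $V$ has mean at least $(\tau_1/\tau_0)^\beta-Cs^3/\sqrt{\tau_1}$. That value is at most the indicator of the desired event.
\end{proof}

\subsection{The construction}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We build an instance with step size $1$ and rescale it at the end. Let
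\[
n=\Big\lfloor\frac{d-1}5\Big\rfloor,\qquad m=d-n>4n,\qquad B=\max\{m,\kappa\},\qquad s=\sqrt\kappa,\qquad M=1+\Big\lfloor\frac s{\log(4B)}\Big\rfloor .
\]
Write a point as $(y,z)\in\R^m\times\R^n$ and put $w_j=\sqrt Bz_j$. Each coordinate $w_j$ will climb a convex slope made of $M$ increasingly steep pieces. The block $y$ acts as a switch that lets the oracle report the gradient of a flatter piece.

\paragraph{The function.}
The run ends with $n$ consecutive time windows, one for each coordinate $j=1,\dots,n$. Let $T_j$ be the number of steps after window $j$. Starting from $T_n=0$, define backward in $j$
\[
b_{j,i}=C_2B^2(1+\sqrt{T_j})\,(4B)^{M-i}\quad(1\le i\le M),\qquad T_{j-1}=T_j+\lceil b_{j,1}^2\rceil,
\]
where $C_2$ is a large absolute constant. Since $(4B)^{M-1}\le e^s$, we have $1+T_{j-1}\le CB^4e^{2s}(1+T_j)$. So $T_0\le T$ by the assumption on $T$.

The domain is given by $\|y\|\le1$ and $0\le w_j\le b_{j,1}$ for all $j$. Set $b_{j,0}=\infty$ and
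\[
H_{j,i}(w)=\frac12\Big(i-\frac w{b_{j,i}}\Big)\quad(0\le i\le M),\qquad\phi_j=\max_iH_{j,i},\qquad\Phi(z)=\sum_j\phi_j(w_j).
\]
Then $\phi_j\ge0$ and $\phi_j(b_{j,1})=0$.

A \emph{label} is a pair $a=(j,\pi)$, where $\pi$ is a parity. Let $\Phi_a$ be obtained from $\Phi$ by restricting the maximum in $\phi_j$ to indices of parity $\pi$. Thus $\max_a\Phi_a=\Phi$. Number the labels $1,\dots,2n$, and with indices modulo $m$ let
\[
Y_a=\big\{(\pm e_l\pm e_{l+a})/\sqrt2:\ 1\le l\le m\big\}\subset\R^m .
\]
The uniform distribution on $Y_a$ has mean $0$ and covariance $I/m$. Since $2n<m/2$, vectors with different labels share at most one non-zero coordinate, so their inner product is at most $1/2$. Define the convex function
\[
F(y,z)=\max_a\ \max_{v\in Y_a}\ \big\{\ip vy+\Phi_a(z)\big\}.
\]
We have $F(y,z)\ge\Phi(z)=F(0,z)$, so $\min F=0$.

Given $j$ and $w_j$, let $i(j)$ be the largest $i\in\{0,\dots,M\}$ with $w_j\le b_{j,i}/B$.

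\begin{claim}\label{cl:switch}
Let $i=i(j)$, let $a=(j,\ i\bmod2)$, and suppose that $y\in Y_a$. Let $\gamma$ be the gradient in $z$ of an affine piece of $H_{j,i}(w_j)+\sum_{l\ne j}\phi_l(w_l)$ that is active at $z$. Then $(y,\gamma)$ is a sub-gradient of $F$ at $(y,z)$.
\end{claim}

\begin{proof}
At $w_j$ we have $2H_{j,i}\ge i-1$, while $2H_{j,l}\le i-1$ for $l<i$. For $l\ge i+2$, the inequality $w_j>b_{j,i+1}/B$ gives $w_j/b_{j,l}\ge4^{l-i-1}\ge l-i+1$, so again $2H_{j,l}\le i-1$. Finally, $H_{j,i+1}\le H_{j,i}+1/2$ if $i<M$. Hence $H_{j,i}$ is a largest piece of its parity, and $\Phi_a(z)\ge\Phi(z)-1/2$.

The term with label $a$ and $v=y$ has value $1+\Phi_a(z)$. No other term with this label is larger, and terms with other labels are at most $1/2+\Phi(z)$. So this term attains the maximum in $F$.
\end{proof}

\paragraph{The oracle.}
Call coordinate $j$ \emph{current} during window $j$, and call coordinate $1$ current at all other times. The label at time $t$ is $a(t,z)=(j,\ i(j)\bmod2)$ for the current $j$. We start at any point with $y\in Y_{a(1,z)}$, and the oracle maintains $y\in Y_{a(t,z)}$. At time $t$ it does the following.
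\begin{enumerate}
\item It takes $\gamma$ from Claim~\ref{cl:switch} and draws $\nu$ uniformly from $\{\pm B^{-1/2}\}^n$.
\item If $t$ is in window $j$ and $w_j>3\sqrt\tau$, it multiplies $\nu_j$ by $s$. Here $\tau$ is $(b_{j,M}/(16s))^2$ plus the number of steps left in the window.
\item It computes the projection $z'$ of $z-\gamma+\nu$ onto the box, and draws $y'$ uniformly from $Y_{a(t+1,z')}$.
\item It returns $\hat g_t=(y-y',\ \gamma-\nu)$.
\end{enumerate}
The next iterate is then $(y',z')$. Given $\nu$, the vector $y'$ has mean $0$ and covariance $I/m$. So $\hat g_t$ has mean $(y,\gamma)$. Its covariance is $\operatorname{diag}(I/m,I/B)$, except that one diagonal entry may be multiplied by $\kappa$.

Every slope in a coordinate $z_j$ has size at most $\sqrt B/(2b_{j,M})\le B^{-1/2}$. Hence $\|\gamma\|\le1$ and $F$ is $2$-Lipschitz. Also $\|\nu\|^2\le(n+\kappa)/B\le2$, so $\|\hat g_t\|\le4$.

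\paragraph{The final iterate.}
During window $j$, the drift of $w_j$ is $B/(2b_{j,i(j)})\le\min\{1,1/w_j\}$. So Lemma~\ref{lem:steer} applies with
\[
\tau_1=\Big(\frac{b_{j,M}}{16s}\Big)^2,\qquad b_{j,1}^2\le\tau_0\le4b_{j,1}^2 .
\]
Here $\tau_0/\tau_1\le(32se^s)^2$, so $(\tau_1/\tau_0)^{C_1/s}\ge c_1$ for an absolute constant $c_1>0$. The error term is at most $Cs^4/(C_2B^2)\le c_1/2$ when $C_2$ is large. Thus $w_j\le b_{j,M}/4$ at the end of the window, with probability at least $c_1/2$.

In the remaining $T_j$ steps, $w_j$ has drift at most $B/(2b_{j,M})$ and noise $\pm1$. Considering the last time at which it equals $0$, if there is one, we see that it increases by at most $BT_j/(2b_{j,M})+2W$. Here $W$ is the largest absolute partial sum of these signs. Doob's inequality gives $\E W\le2\sqrt{T_j}$. With conditional probability at least $1/2$, the increase is therefore at most
\[
BT_j/(2b_{j,M})+8\sqrt{T_j}\le b_{j,M}/4 .
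\]
In that case the final value satisfies $\phi_j(w_j)\ge H_{j,M}(b_{j,M}/2)\ge M/4$. Summing over $j$, the expected final value of $F$ is at least $c_1nM/16$.

Finally, let $\eta=1/\sqrt T$. Multiply the domain and the iterates by $\eta/4$, divide the oracle's outputs by $4$, and set $f(x)=\frac\eta{16}F(4x/\eta)$. The result is a run of SGD with step size $\eta$ on a $1$-Lipschitz function, with $\Sigma=\frac1{16}\operatorname{diag}(I/m,I/B)$. The squared diameter of the domain is at most $(4+T_0)/(16T)\le1$. The expected sub-optimality is at least $cnM/\sqrt T$, which is the claimed bound. If $\kappa=1$, then $B=m$.
\end{proof}

\begin{remark}
Suppose that $G=D=1$ and that we only know $\E_t[\hat g_t\hat g_t^\top]\succeq\sigma^2I$, with $\sigma\le1/(4\sqrt d)$ and $d\ge6$. Apply Corollary~\ref{cor:rates} with $\kappa=\sigma^{-2}$ and Theorem~\ref{thm:lower} with $\kappa=(4\sigma)^{-2}$. For step size $1/\sqrt T$ and large $T$, the worst-case sub-optimality lies between
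\[
\frac{cd}{\sigma\log(1/\sigma)\sqrt T}\qquad\text{and}\qquad\frac{Cd\log^2(1/\sigma)}{\sigma\sqrt T}.
\]
This describes how the unbounded loss of \cite{BCCPc} emerges as $\sigma$ tends to zero.
\end{remark}

\section{Conclusion}\label{sec:concl}

In fixed dimension, the final iterate of SGD attains the optimal rates under all three standard schedules, for every adaptive oracle that excites all directions. Any oracle can be given this property by adding noise. For the fixed step size, the price of not averaging is $d\sqrt\kappa$ up to logarithmic factors.

Three points remain open. Our upper and lower bounds differ by up to three logarithmic factors, none of which involves $T$. The lower bound is proved only for the fixed step size. The upper bound needs $\sigma>0$, so it does not recover the noiseless theorem of \cite{BCCPb}. Replacing $\log(2G/\sigma)$ by $\log(2d\kappa)$ would give one statement covering both cases.

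\end{document}
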